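\documentclass[paper=a4,fontsize=11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2cm,right=2cm,top=2.85cm,bottom=2.85cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hk}{\mathcal{H}_k(\Omega)}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sn}[2]{\|#1\|_{\infty,#2}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

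\title{Kernel recovery of a continuously differentiable optimal value function on the whole basin of attraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Ehring, Azmi and Haasdonk approximate the optimal value function $v^*$ of an undiscounted control-affine problem by minimal-norm collocation in a reproducing kernel Hilbert space (RKHS) on a domain $\Omega$. For $v^*$ in the RKHS, they prove convergence on $\Omega$ if the space consists of analytic functions, and near the origin if $v^*$ has two-sided quadratic bounds. We show that, for every $C^2$ kernel whose RKHS contains $v^*$ and with neither of these hypotheses, the approximants converge in the RKHS norm on the whole basin $\Omega_*$ of states that the optimal feedback steers to the origin within $\Omega$. For smooth coercive problems on bounded domains, the data in $\Omega$ do not determine $v^*$ at any state whose optimal trajectory leaves $\cl(\Omega)$. For radial kernels with a positive nonincreasing spectral density $\varrho$ in dimension at least two, convergence on all of $\Omega$ holds for all domains and all problems with $v^*$ in the RKHS if and only if $\int_1^\infty t^{-2}\log\varrho(t)\dd t=-\infty$. We also obtain rates on compact sets. They are algebraic in $\Omega_*$ for sufficiently smooth Sobolev kernels and dynamics if the state cost vanishes to finite order, and exponential in $\Omega$ for analytic spaces and dynamics. Finally, on bounded domains and for $C^1$-universal kernels, a relaxed scheme that uses a linear upper bound for $v^*$ converges locally uniformly on $\Omega_*$ whenever $v^*|_\Omega$ has a $C^1$ extension to $\R^N$, even if it lies outside the RKHS.
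\end{abstract}

\noindent\textbf{\textit{Key words ---}} Optimal value function, Hamilton--Jacobi--Bellman equation, kernel collocation, verification theorem, basin of attraction, quasi-analyticity

\noindent\textbf{\textit{MSC ---}} 49L20, 46E22, 65N35, 41A25, 49N35

\section{Introduction}
An optimal feedback for a nonlinear system can be read off from the gradient of the optimal value function. A computed approximation of this function is therefore useful only on the set of states where it can be trusted. We determine this set for a kernel collocation method. The optimal control problem (OCP) is
\begin{equation}\tag{OCP}
v^*(x):=\inf_{\bu\in L^\infty([0,\infty);\R^M)}\int_0^\infty\bigl[h(\bx(t))+\|\bu(t)\|_R^2\bigr]\dd t,
\qquad \dot\bx=f(\bx)+g(\bx)\bu,\quad \bx(0)=x .
\end{equation}
Here $\|u\|_R^2=\langle u,Ru\rangle$, functions of time are printed in bold, and a trajectory that blows up has infinite cost. We call $v^*$ the optimal value function (OVF). The computational domain $\Omega\subset\R^N$ is open and connected and contains the origin. The following assumption is in force in all statements.

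\begin{assumption}\label{as:data}
The functions $f$, $g$, $h$ are of class $C^1$ on $\R^N$, with $f(0)=0$, $h(0)=0$ and $h(x)>0$ for $x\ne0$. The matrix $R$ is symmetric positive definite, and $v^*\in C^1(\Omega)$.
\end{assumption}

\noindent To $v\in C^1(\Omega)$ we attach a feedback, a closed-loop field and a residual,
\[
u_v:=-\tfrac12R^{-1}g^\top\nabla v,\qquad b_v:=f+gu_v,\qquad
\res(v):=\langle f,\nabla v\rangle-\|u_v\|_R^2+h ,
\]
and we write $u^*$, $b^*$ when $v=v^*$. By dynamic programming \cite[Chapter~III]{BCD}, the OVF solves the Hamilton--Jacobi--Bellman (HJB) equation $\res(v^*)=0$ on $\Omega$. It also satisfies $v^*\ge0$ and $v^*(0)=0$. Ehring, Azmi and Haasdonk \cite{EAH} impose these verification conditions on a finite set of centers $X\subset\Omega\setminus\{0\}$ and minimize the norm of a reproducing kernel Hilbert space (RKHS):
\begin{equation}\label{eq:scheme}
\min_{v\in\Hk}\|v\|_{\Hk}\quad\text{s.t.}\quad v(0)=0,\qquad \res(v)(x)=0\ \text{ and }\ v(x)\ge0\quad\text{for all }x\in X .
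\end{equation}
They assume $v^*\in\Hk$ and prove two convergence theorems for nested centers with dense union. If $\Hk$ consists of real-analytic functions, the minimizers converge to $v^*$ in $\Hk$ \cite[Theorem~4.1]{EAH}. If $\alpha\|x\|^2\le v^*\le\beta\|x\|^2$ with $\alpha>0$ and these bounds are added as constraints, the minimizers converge on some neighborhood of the origin \cite[Theorem~4.2]{EAH}. No rates are given. The difficulty is that \eqref{eq:scheme} has no boundary condition, so the closed loop of a candidate may leave $\Omega$.

\medskip\noindent The following work is closest to ours.\\
\textbf{Collocation for nonlinear PDEs.} The minimal-norm formulation comes from \cite{CHOS}. The error estimates in \cite{BCHOS} take a stability estimate for the PDE as a hypothesis. Bacchetta, Ehring and Haasdonk \cite{BEH} dispense with uniqueness and prove convergence to the set of solutions of minimal norm. For \eqref{eq:scheme}, this leaves open where those solutions agree with $v^*$.\\
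\textbf{Kernel methods for Lyapunov and HJB equations.} Residual estimates for the linear Lyapunov equation are due to Giesl and Wendland \cite{GW}. Hamzi and Vaidya \cite{HV} study a semidefinite program for the HJB inequality, with conditional performance bounds. Nakano \cite{Nak} treats time-dependent HJB equations on unbounded domains.\\
\textbf{Residual-based verification.} Liu \cite{Liu} integrates a relative residual bound along trajectories. He obtains error bounds on sublevel sets of the candidate that stay away from $\partial\Omega$. We use the same integration, but such sublevel sets can be a tiny part of the basin of attraction; see Section~\ref{sec:models}.\\
\textbf{Stable manifolds.} For smooth data with a stabilizable and detectable linearization, the graph of $\nabla v^*$ lies in the stable manifold of the Hamiltonian system \cite{Luk,vdS}. This identifies exact $C^2$ solutions along characteristics. We need approximate $C^1$ solutions as well, and we assume nothing about the linearization.

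\medskip\noindent Our contributions are arranged as follows. Section~\ref{sec:ver} contains a verification theorem that holds, with an error estimate, on the whole basin $\Omega_*$ and requires no bound on the derivatives of the candidate. Section~\ref{sec:kernel} collects facts on kernels. In Section~\ref{sec:rec} we prove that \eqref{eq:scheme} converges on $\Omega_*$ for every $C^2$ kernel with $v^*\in\Hk$ (Theorem~\ref{thm:main}), which contains both theorems of \cite{EAH}. We show that this set is essentially maximal for smooth coercive problems (Theorem~\ref{thm:max}), and we determine which radial kernels with monotone spectral density always give convergence on all of $\Omega$ (Theorem~\ref{thm:dich}). We then prove rates under additional smoothness (Theorem~\ref{thm:rates}) and, for a relaxed scheme with a universal kernel, remove the hypothesis $v^*\in\Hk$ (Theorem~\ref{thm:relax}). Section~\ref{sec:models} treats two explicit model problems, and Section~\ref{sec:concl} lists open questions.

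\section{Verification conditions on the basin of attraction}\label{sec:ver}
We write $B_r$ for the closed ball of radius $r$ about the origin and $\sn{w}{S}:=\sup_S|w|$. Completing the square gives, for $v\in C^1(\Omega)$ and $u\in\R^M$,
\begin{equation}\label{eq:square}
\langle\nabla v,f+gu\rangle+h+\|u\|_R^2=\res(v)+\|u-u_v\|_R^2 .
\end{equation}
Subtracting the same identity for $v^*$, we find that the error $w:=v-v^*$ satisfies
\begin{equation}\label{eq:error}
\langle\nabla w,b^*\rangle=\res(v)+\|u_v-u^*\|_R^2,\qquad
\langle\nabla w,b_v\rangle=\res(v)-\|u_v-u^*\|_R^2 .
\end{equation}
A \emph{$v$-trajectory} is a solution of $\dot\bx=b_v(\bx)$ with values in $\Omega$. Such solutions exist by Peano's theorem but need not be unique.

\begin{definition}[Basin]
The basin $\Omega_*$ is the set of $x\in\Omega$ such that every maximal $v^*$-trajectory starting at $x$ is defined on $[0,\infty)$ and tends to the origin.
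\end{definition}

\noindent The basin is a domain containing the origin (Lemma~\ref{lem:robust}). On it, the first identity in \eqref{eq:error} bounds $w$ from above. To use the second identity for a lower bound, one must know that the $v$-trajectories also approach the origin without leaving $\Omega$. The next theorem derives this from smallness of the residual. The idea is that a $v$-trajectory that stays near the optimal ones has a very small integral of $\|u_v-u^*\|_R^2$, whereas a trajectory that escapes needs a fixed positive amount. A connected set of initial states cannot contain both kinds.

\begin{theorem}[Propagation of the error]\label{thm:prop}
Let $K\subset\Omega_*$ be compact and let $B\subset\Omega$ be a closed ball about the origin. There are a compact set $L\subset\Omega_*$ and constants $T,\eta>0$ such that, for every $v\in C^1(\Omega)$,
\[
E:=\sn{v-v^*}{B}+T\sn{\res(v)}{L}<\eta\qquad\Longrightarrow\qquad\sn{v-v^*}{K}\le E .
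\]
If $E<\eta$ and $\nabla v$ is locally Lipschitz, then the $v$-trajectory from any $x\in K$ stays in $L$ on $[0,T]$, satisfies $\bx(T)\in B$, and
\[
\int_0^T\bigl[h(\bx)+\|u_v(\bx)\|_R^2\bigr]\dd t+v^*(\bx(T))\le v^*(x)+2E .
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:prop}. \end{proof}

\noindent It remains to estimate the error near the origin. Fix $r,q,\beta>0$ with
\begin{equation}\label{eq:major}
B_r\subset\Omega\qquad\text{and}\qquad v^*(x)\le\beta\|x\|^q\quad\text{on }B_r .
\end{equation}
This is always possible with $q=1$. Put $\underline h(t):=\min\{h(x):t\le\|x\|\le r\}$ and, with $\inf\emptyset=\infty$,
\[
\Theta(\eps):=\inf\Bigl\{4\beta\rho^q+4q\beta\eps\int_\rho^r\frac{t^{q-1}}{\underline h(t)}\dd t\ :\ 0<\rho<\tfrac r2,\ \ \underline h(\rho)\ge2\eps\Bigr\}.
\]
Then $\Theta(\eps)\to0=\Theta(0)$ as $\eps\to0$. If $h(x)\ge c\|x\|^m$ on $B_r$ with $c>0$, the choice $\rho=(2\eps/c)^{1/m}$ gives
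\begin{equation}\label{eq:theta}
\Theta(\eps)=O(\eps^{q/m})\quad\text{if }m>q,\qquad \Theta(\eps)=O(\eps\log(1/\eps))\quad\text{if }m=q .
\end{equation}

\begin{lemma}[Error near the origin]\label{lem:local}
Assume \eqref{eq:major}. There is $\eta_0>0$, depending only on $f,g,h,R,r$, with the following property. Let $v\in C^1(\Omega)$ and $a,\eps\ge0$ satisfy
\[
|\res(v)|\le\eps,\qquad v\ge-\eta_0,\qquad |v(x)|\le a+\beta\|x\|^q\qquad\text{on }B_r .
\]
Then $|v(x)-v^*(x)|\le3a+\Theta(\eps)$ at every $x\in B_{r/2}$ with $\max\{v(x),v^*(x)\}\le\eta_0$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:local}. \end{proof}

\begin{theorem}[Stable verification of optimality]\label{thm:stable}
Assume \eqref{eq:major} and let $K\subset\Omega_*$ be compact. There are a compact set $L\subset\Omega$ and constants $T,\eta>0$ with the following property. Let $v\in C^1(\Omega)$ and $a,\eps\ge0$ satisfy
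\[
\sn{\res(v)}{L}\le\eps,\qquad\text{and}\qquad v\ge-\eta,\quad |v(x)|\le a+\beta\|x\|^q\quad\text{on }B_r .
\]
Then
\[
\sn{v-v^*}{K}\le3a+\Theta(\eps)+T\eps ,
\]
provided that the right-hand side is smaller than $\eta$.
\end{theorem}
\begin{proof}
Choose a closed ball $B\subset B_{r/2}$ about the origin on which $\beta\|x\|^q\le\eta_0/2$, and take $L,T,\eta$ from Theorem~\ref{thm:prop}. Enlarge $L$ so that it contains $B_r$, and decrease $\eta$ so that $\eta\le\eta_0/2$. Since $a<\eta$, we have $v,v^*\le\eta_0$ on $B$. Lemma~\ref{lem:local} gives $\sn{v-v^*}{B}\le3a+\Theta(\eps)$, and Theorem~\ref{thm:prop} applies.
\end{proof}

\begin{corollary}\label{cor:ver}
\begin{enumerate}
\item[(1)] Let $v_n\in C^1(\Omega)$ and $\res(v_n)\to0$ locally uniformly on $\Omega$. Suppose that $-a_n\le v_n(x)\le a_n+\beta\|x\|$ on a fixed ball about the origin, with $\beta$ fixed and $a_n\to0$. Then $v_n\to v^*$ locally uniformly on $\Omega_*$.
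\item[(2)] If $v\in C^1(\Omega)$ satisfies $v(0)=0$, $v\ge0$ and $\res(v)=0$ on $\Omega$, then $v=v^*$ on $\Omega_*$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (1), enlarge $\beta$ so that \eqref{eq:major} holds with $q=1$ and apply Theorem~\ref{thm:stable}. Part (2) is the case of a constant sequence.
\end{proof}

\section{Background on kernel methods}\label{sec:kernel}
Throughout, $k\in C^2(\Omega\times\Omega)$ is a positive definite kernel with RKHS $\Hk$; see \cite[Chapter~10]{Wen}. Then $\Hk\subset C^1(\Omega)$. Evaluations of functions and of their first derivatives are bounded functionals, and their Riesz representers depend continuously on the point. Hence weak convergence in $\Hk$ implies convergence in $C^1(K)$ for every compact $K\subset\Omega$. Restriction to $\Omega'\subset\Omega$ maps $\Hk$ onto $\mathcal H_k(\Omega')$ and does not increase norms.

\subsection{Sampling inequalities and analytic continuation}
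The fill distance of $Y$ in $Q$ is $\sup_{x\in Q}\dist(x,Y)$. We use three known estimates.
\begin{enumerate}
\item[(S1)] Let $Q$ be a cube and $t>N/2$. If $u\in H^t(Q)$ vanishes on a subset of $Q$ with sufficiently small fill distance $\delta$, then $\sn{u}{Q}\le C\delta^{t-N/2}\|u\|_{H^t(Q)}$ \cite{ALT}.
\item[(S2)] There is an integer $\gamma_N$ with the following property. If a cube $Q$ is divided into $(\gamma_Nl)^N$ equal subcubes and $Y\subset Q$ meets each of them, then $\sn{p}{Q}\le e^{2N\gamma_Nl}\sn{p}{Y}$ for all polynomials $p$ of degree less than $l$ \cite[Lemma~1]{MN}.
\item[(S3)] Let $U$ be a bounded domain, $B\subset U$ a ball, $K\subset U$ compact and $A\ge1$. There are $C,\theta>0$ such that $\sn{u}{K}\le C\sn{u}{B}^\theta$ for all $u$ with
\begin{equation}\label{eq:analytic}
\sn{D^\nu u}{U}\le A^{|\nu|+1}\nu!\qquad\text{for all multi-indices }\nu ;
\end{equation}
see \cite{Ves}.
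\end{enumerate}

\subsection{Radial kernels and unique continuation}
\begin{assumption}\label{as:radial}
The kernel is $k(x,y)=\int_{\R^N}e^{i\langle\xi,x-y\rangle}\varrho(\|\xi\|)\dd\xi$, where $\varrho:[0,\infty)\to(0,\infty)$ is nonincreasing and $\int_{\R^N}\|\xi\|^2\varrho(\|\xi\|)\dd\xi<\infty$.
\end{assumption}
\noindent This assumption is used only where it is mentioned. Under it, $\mathcal H_k(\R^N)$ consists of the functions $\int e^{i\langle\xi,x\rangle}F(\xi)\dd\xi$ with $\int|F(\xi)|^2/\varrho(\|\xi\|)\dd\xi<\infty$. The relevant condition on the kernel is
\begin{equation}\label{eq:log}
\int_1^\infty\frac{\log\varrho(t)}{t^2}\dd t=-\infty .
\end{equation}
It holds for the Gaussian, and for $\varrho(t)=\exp(-t/\log(e+t))$, whose kernel is not analytic. It fails for all Mat\'ern kernels and for $\varrho(t)=\exp(-t^\gamma)$ with $0<\gamma<1$. The next lemma adapts classical results of Beurling and Ingham on quasi-analyticity.

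\begin{lemma}\label{lem:radial}
Let Assumption~\ref{as:radial} hold and let $N\ge2$.
\begin{enumerate}
\item[(1)] If \eqref{eq:log} holds, then a function in $\Hk$ that vanishes near the origin is zero.
\item[(2)] If \eqref{eq:log} fails and $\Omega$ is bounded, then $\Hk$ contains all polynomials and a function $x\mapsto\varphi(x_2)$ with $0\not\equiv\varphi\in C_c^\infty((\tfrac12,\tfrac34))$.
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix~\ref{app:radial}. \end{proof}

\section{Optimal recovery of the optimal value function}\label{sec:rec}
We say that finite sets $X_n\subset\Omega\setminus\{0\}$ \emph{fill} $\Omega$ if $\dist(x,X_n)\to0$ for every $x\in\Omega$. They need not be nested. If $v^*\in\Hk$, the feasible set of \eqref{eq:scheme} is nonempty and weakly closed. Minimizers therefore exist, and their norm is at most $\|v^*\|_{\Hk}$.

\subsection{Optimal recovery on the basin}
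\begin{theorem}\label{thm:main}
Suppose that $v^*\in\Hk$ and that $(X_n)$ fills $\Omega$. Let $v_n$ be any minimizer of \eqref{eq:scheme} for $X=X_n$. Then
\[
\lim_{n\to\infty}\|v_n-v^*\|_{\mathcal H_k(\Omega_*)}=0 .
\]
If no nonzero function in $\Hk$ vanishes on $\Omega_*$, then $v_n\to v^*$ in $\Hk$. If the $v_n$ are merely feasible and bounded in $\Hk$, they converge to $v^*$ in $C^1(K)$ for every compact $K\subset\Omega_*$.
\end{theorem}
\begin{proof}
Every subsequence has a further subsequence with a weak limit $\tilde v$. It suffices to prove the assertions along the latter.
\step{Step 1 (identification of the limit).}
Given $x\in\Omega$, choose $x_n\in X_n$ with $x_n\to x$. Since $v_n\to\tilde v$ in $C^1$ near $x$, the constraints at $x_n$ give $\res(\tilde v)(x)=0$ and $\tilde v(x)\ge0$. Also $\tilde v(0)=0$. By Corollary~\ref{cor:ver}(2), $\tilde v=v^*$ on $\Omega_*$. This proves the last assertion.
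\step{Step 2 (strong convergence).}
We argue as in \cite[Proposition~4.1]{BEH}. By Step~1, $\tilde v$ is feasible for every $X_n$, so minimizers satisfy $\|v_n\|_{\Hk}\le\|\tilde v\|_{\Hk}$. Together with weak convergence, this gives $v_n\to\tilde v$ in $\Hk$. Restriction to $\Omega_*$ proves the first assertion. Under the hypothesis of the second, $\tilde v-v^*=0$ on $\Omega$.
\end{proof}

\noindent The second assertion and the identity theorem give \cite[Theorem~4.1]{EAH}. The proof is unchanged if bounds $\alpha\|x\|^2\le v\le\beta\|x\|^2$ that hold for $v^*$ are imposed at the centers, because they pass to $\tilde v$. Hence the neighborhood in \cite[Theorem~4.2]{EAH} can be taken to be $\Omega_*$.

\subsection{Optimal recovery beyond the basin}
We call a problem \emph{smooth and coercive} if $f,g,h,v^*$ are of class $C^\infty$ on $\R^N$ and $h(x),v^*(x)\to\infty$ as $\|x\|\to\infty$. For such a problem, all trajectories of $b^*$ in $\R^N$ tend to the origin. The following lemma is the classical global verification argument.

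\begin{lemma}\label{lem:perturb}
Let $f,g,h,V$ be smooth on $\R^N$, with $h,V\to\infty$ at infinity. If $V\ge0$, $V(0)=0$ and $\res(V)=0$ on $\R^N$, then $V$ is the OVF. Moreover, let $w$ be smooth, supported in a given compact subset of $\R^N\setminus\{0\}$, and sufficiently small in $C^1$. Then replacing $h$ by $h-\res(V+w)$ yields a smooth and coercive problem with OVF $V+w$.
\end{lemma}
\begin{proof}
By \eqref{eq:square}, the closed loop of $u_V$ stays in a compact sublevel set of $V$. Its control is thus bounded, and its cost is at most $V(x)$. Conversely, a trajectory of finite cost $J$ has $\bx(t_j)\to0$ for some $t_j\to\infty$, and \eqref{eq:square} gives $V(x)\le J+V(\bx(t_j))\to J$. So $V$ is the OVF.

A zero of $V$ is a critical point and hence a zero of $h$. Thus $V$ and $h$ have positive lower bounds on the given compact set. For small $w$, the first part therefore applies to $V+w$ and $h-\res(V+w)$.
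\end{proof}

\begin{theorem}[Maximality of the basin]\label{thm:max}
Consider a smooth and coercive problem and a bounded domain $\Omega$. Suppose that the optimal trajectory from $x_0\in\Omega$ leaves $\cl(\Omega)$. Then there is a second smooth and coercive problem, with the same $f,g,R$ and with the same $h$ on $\Omega$, whose OVF differs from $v^*$ at $x_0$. If $\Omega$ is the interior of its closure, such points $x_0$ are dense in $\Omega\setminus\cl(\Omega_*)$.
\end{theorem}
\begin{proof}
Let $\Phi_t$ be the flow of $b^*$ on $\R^N$.
\step{Step 1 (a tube with both ends outside $\cl(\Omega)$).}
By hypothesis, $x_0\neq0$ and $\Phi_{t_+}(x_0)\notin\cl(\Omega)$ for some $t_+>0$. As long as the backward trajectory stays in $\cl(\Omega)$, the function $v^*$ grows along it at a rate of at least $\min\{h(x):x\in\cl(\Omega),\ v^*(x)\ge v^*(x_0)\}>0$. Hence $\Phi_{t_-}(x_0)\notin\cl(\Omega)$ for some $t_-<0$.

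Parametrize the level set of $v^*$ near $x_0$ by $\sigma:D\to\R^N$, where $D\subset\R^{N-1}$ is a small ball and $\sigma(0)=x_0$. Since $\langle\nabla v^*,b^*\rangle<0$ away from the origin, $(t,y)\mapsto\Phi_t(\sigma(y))$ defines coordinates on a tube $[t_-,t_+]\times D$. For small $D$, both ends have positive distance from $\cl(\Omega)$.
\step{Step 2 (a second solution in the tube).}
By \eqref{eq:error}, the equation $\res(v^*+w)=0$ reads $\partial_tw=Q(t,y;\partial_tw,\nabla_yw)$, where $Q$ is a quadratic form with smooth coefficients. For small gradients, the implicit function theorem turns it into $\partial_tw=F(t,y,\nabla_yw)$, with $F$ smooth and $F(t,y,p)=O(\|p\|^2)$. Prescribe $w(0,y)=\theta\varphi(y)$, where $\varphi\in C_c^\infty(D)$ and $\varphi(0)=1$.

The characteristics with $p=0$ are the lines $y=\mathrm{const}$. So the characteristic map is the identity outside $\operatorname{supp}\varphi$, and it is $O(\theta)$-close to the identity in $C^1$, uniformly on $[t_-,t_+]$. For small $\theta$, the method of characteristics thus gives a smooth solution on the whole tube. It has $C^1$ norm $O(\theta)$ and vanishes for $y\notin\operatorname{supp}\varphi$.

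Multiply it by a function of $t$ that vanishes near $t_\pm$ and equals one wherever the tube meets $\cl(\Omega)$, and extend by zero. Then $\res(v^*+w)=0$ on $\Omega$ and $w(x_0)=\theta$. Lemma~\ref{lem:perturb} provides the second problem.
\step{Step 3 (density).}
Suppose that all optimal trajectories from an open set $O\subset\Omega$ stay in $\cl(\Omega)$. Each $\Phi_t(O)$, $t\ge0$, is open and therefore lies in the interior of $\cl(\Omega)$, which is $\Omega$. Thus $O\subset\Omega_*$.
\end{proof}

\noindent For a Mat\'ern kernel, both OVFs in Theorem~\ref{thm:max} belong to $\Hk$. No method that uses only the data in $\Omega$ can converge at $x_0$ for both. Convergence beyond the basin must therefore come from the kernel, and for radial kernels we can say exactly when it does.

\begin{theorem}[Kernels with global convergence]\label{thm:dich}
Let $N\ge2$ and let Assumption~\ref{as:radial} hold.
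\begin{enumerate}
\item[(1)] If \eqref{eq:log} holds, then for every domain $\Omega$, every problem with $v^*\in\Hk$ and every sequence of centers that fills $\Omega$, the minimizers of \eqref{eq:scheme} converge to $v^*$ in $\Hk$.
\item[(2)] If \eqref{eq:log} fails, there is a smooth and coercive problem with scalar control such that, for $\Omega=(-1,1)^N$, we have $v^*\in\Hk$, but no sequence of minimizers of \eqref{eq:scheme} converges to $v^*$ pointwise on $\Omega$, whatever the centers.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (1) follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:radial}(1).

For (2), let $V(x)=(x_1-3x_2)^2+x_2^2+\dots+x_N^2$. On $Z=\{x\in\cl(\Omega):\frac12\le x_2\le\frac34\}$ we have $\partial_1V\le-1$. Choose $\chi\in C_c^\infty(\{\partial_1V<0\})$ with $0\le\chi\le1$ and $\chi=1$ near $Z$, and set
\[
f=-(1-\chi)\nabla V,\qquad g=(1,0,\dots,0)^\top,\qquad R=1,\qquad h=(1-\chi)\|\nabla V\|^2+\tfrac14(\partial_1V)^2 .
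\]
Then $h$ is positive definite and coercive, and $\res(V)=0$. Take $\varphi$ from Lemma~\ref{lem:radial}(2) and put $V_\theta=V+\theta\chi(x)\varphi(x_2)$. On $\Omega$ we have $V_\theta=V+\theta\varphi(x_2)\in\Hk$. Moreover, $\res(V_\theta)=0$ on $\Omega$, because $f=0$ on $Z$ and $\varphi(x_2)$ does not depend on $x_1$.

By Lemma~\ref{lem:perturb}, the functions $V_\theta$ with small $|\theta|$ are the OVFs of problems that have the same data on $\Omega$. Each is therefore feasible for all of these problems. The map $\theta\mapsto\|V_\theta\|_{\Hk}^2$ is a nonconstant polynomial, so there are small $\theta,\theta'$ with $\|V_{\theta'}\|_{\Hk}<\|V_\theta\|_{\Hk}$. Consider the problem with OVF $V_\theta$. All its minimizers have norm at most $\|V_{\theta'}\|_{\Hk}$. By weak compactness, so do all their pointwise limits, which therefore differ from $V_\theta$.
\end{proof}

\subsection{Rates of convergence}
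In the rest of this section, $\Omega$ is bounded and the fill distance $\delta_n$ of $X_n$ in $\Omega$ tends to zero. The constants $C,c>0$ do not depend on $n$.

\begin{theorem}\label{thm:rates}
Let $v^*\in\Hk$. Let $v_n$ be feasible for \eqref{eq:scheme} with $X=X_n$ and bounded in $\Hk$; this includes all minimizers.
\begin{enumerate}
\item[(1)] Suppose that $\Hk\subset H^s(\Omega)$ with $s>N/2+2$, that $f,g\in H^{s-1}_{\mathrm{loc}}(\Omega)$, and that $h(x)\ge c\|x\|^m$ near the origin for some $m\ge2$. Put $\kappa=s-1-N/2$. For every compact $K\subset\Omega_*$ and all large $n$,
\[
\sn{v_n-v^*}{K}\le C\begin{cases}\delta_n^{\kappa}\log(1/\delta_n),&m=2,\\ \delta_n^{2\kappa/m},&m>2.\end{cases}
\]
\item[(2)] Suppose that $\Hk$ consists of real-analytic functions and that $f,g$ are real-analytic near the origin. For every compact $K\subset\Omega$,
\[
\|v_n-v^*\|_{C^1(K)}\le Ce^{-c/\delta_n}.
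\]
\end{enumerate}
\end{theorem}
\noindent Part (2) is not restricted to the basin and needs no hypothesis on the linearization.
\begin{proof}
Put $w_n=v_n-v^*$. By Theorem~\ref{thm:main}, $w_n\to0$ locally uniformly on $\Omega_*$. We use Landau's inequality $\sn{\nabla u}{B}^2\le C_B\sn{u}{B}\|u\|_{C^2(B)}$ on balls $B$.
\step{Step 1 (Sobolev spaces).}
Enlarge $K$ so that it contains a ball $B_r\subset\Omega_*$. By the closed graph theorem, $(v_n)$ is bounded in $H^s(\Omega)$ and hence in $C^2(B_r)$. Since $\nabla v^*(0)=0$, Landau's inequality gives $\|\nabla v_n(0)\|^2\le C\sn{w_n}{K}$. Taylor's formula and Young's inequality yield a $\beta$, independent of $n$, such that \eqref{eq:major} holds with $q=2$ and
\[
|v_n(x)|\le\tfrac16\sn{w_n}{K}+\beta\|x\|^2\qquad\text{on }B_r .
\]
Also $v_n\ge-\sn{w_n}{K}$ on $B_r$. Let $L$ be the set from Theorem~\ref{thm:stable} and cover it by finitely many closed cubes $Q\subset\Omega$. The space $H^{s-1}(Q)$ is an algebra, so $\res(v_n)=\res(v_n)-\res(v^*)$ is bounded in it. This function vanishes on $X_n\cap Q$, whose fill distance in $Q$ is $O(\delta_n)$. By (S1), $\sn{\res(v_n)}{L}\le\eps_n:=C\delta_n^\kappa$. For large $n$, Theorem~\ref{thm:stable} with $a=\frac16\sn{w_n}{K}$ gives
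\[
\sn{w_n}{K}\le\tfrac12\sn{w_n}{K}+\Theta(\eps_n)+T\eps_n .
\]
Now (1) follows from \eqref{eq:theta}.
\step{Step 2 (uniform analyticity).}
For (2), choose a domain $U\supset K\cup\{0\}$ with compact closure in $\Omega$. By the closed graph theorem, evaluations of all derivatives are continuous on $\Hk$. For $A=1,2,\dots$, the sets of $u\in\Hk$ that satisfy \eqref{eq:analytic} are thus closed, convex and symmetric, and they cover $\Hk$. By Baire's theorem, one of them contains a ball about zero. Hence $v^*$, $v_n$ and $w_n$ satisfy \eqref{eq:analytic} with one $A$ for all $n$. The functions $\res(v_n)=\res(v_n)-\res(v^*)$ satisfy bounds of the same form on a fixed neighborhood of the origin.
\step{Step 3 (exponential decay).}
Let $Q$ be a cube of small side $\lambda$ centered at the origin. On $Q$, the residual $\res(v_n)$ differs from its Taylor polynomial of degree $l-1$ by at most $C_1(C_1\lambda)^l$, where $C_1$ is independent of $n,l,\lambda$. The polynomial is bounded by the same number on $X_n\cap Q$. Fix $\lambda$ with $e^{2N\gamma_N}C_1\lambda\le\frac12$ and take $l=\lfloor\lambda/(3\gamma_N\delta_n)\rfloor$. Then (S2) gives
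\[
\sn{\res(v_n)}{Q}\le 2C_12^{-l}\le Ce^{-c/\delta_n}.
\]
By the HJB equation, $h$ is analytic near the origin, which is its only zero. The {\L}ojasiewicz inequality \cite{KP} thus gives $h\ge c\|x\|^m$ there for some $m\ge2$. Apply Lemma~\ref{lem:local} on a ball $B_r\subset Q\cap\Omega_*$, with $q=1$, $a=0$ and a common Lipschitz constant $\beta$ of $v^*$ and the $v_n$. By \eqref{eq:theta}, $|w_n|\le Ce^{-c/\delta_n}$ on a fixed smaller ball for large $n$. By (S3), such a bound holds, with a smaller $c$, on a compact neighborhood of $K$ in $U$. Landau's inequality extends it to the gradient.
\end{proof}

\subsection{Optimal recovery of an OVF outside the RKHS}
We call $k\in C^2(\R^N\times\R^N)$ \emph{$C^1$-universal} if every function in $C^1(\R^N)$ is, on each compact set, a $C^1$ limit of elements of $\mathcal H_k(\R^N)$. Assumption~\ref{as:radial} implies this, because the RKHS then contains all functions with Fourier transform in $C_c^\infty$, and these are dense in the Schwartz space. The modulus
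\[
\mu(\delta):=\delta+\sup\bigl\{|v(x)-v(y)|+\|\nabla v(x)-\nabla v(y)\|\ :\ \|v\|_{\Hk}\le1,\ x,y\in\Omega,\ \|x-y\|\le\delta\bigr\}
\]
depends only on $k$ and $\Omega$, and it tends to zero with $\delta$. Choose $\Lambda_n\to\infty$ with $\Lambda_n^2\mu(\delta_n)\to0$. For $k\in C^4$, one may take $\Lambda_n=\delta_n^{-1/4}$. Given $\beta>0$, measure the violation of the verification conditions on a set $Y$ by
\[
\Delta_Y(v):=\sup_{x\in Y}\max\bigl\{|\res(v)(x)|,\ -v(x),\ v(x)-\beta\|x\|\bigr\}.
\]
We relax \eqref{eq:scheme} by the smallest tolerance that keeps the norm at most $\Lambda_n$:
\begin{equation}\label{eq:relax}
\begin{aligned}
\tau_n&:=\min\bigl\{\Delta_{X_n}(v):v(0)=0,\ \|v\|_{\Hk}\le\Lambda_n\bigr\},\\
v_n&\in\argmin\bigl\{\|v\|_{\Hk}:v(0)=0,\ \Delta_{X_n}(v)\le\tau_n\bigr\}.
\end{aligned}
\end{equation}
Both minima exist by weak compactness. The second line is an optimal recovery problem with finitely many inequality constraints.

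\begin{theorem}\label{thm:relax}
Let $\Omega$ be bounded, let $k$ be $C^1$-universal, and suppose that $v^*|_\Omega$ extends to a function in $C^1(\R^N)$. Choose $\beta$ with $v^*(x)\le\beta\|x\|$ on $\Omega$, which is always possible. Then the functions $v_n$ in \eqref{eq:relax} converge to $v^*$ uniformly on every compact $K\subset\Omega_*$. If $h(x)\ge c\|x\|^m$ near the origin with $m\ge2$, then for large $n$
\[
\sn{v_n-v^*}{K}\le C\bigl(\tau_n+\Lambda_n^2\mu(\delta_n)\bigr)^{1/m}.
\]
If $v^*\in\Hk$, then $\tau_n=0$ for large $n$.
\end{theorem}
\begin{proof}
Choose $s_j\in\Hk$ that converge to $v^*$, together with their gradients, uniformly on $\Omega$. After subtracting $s_j(0)\bar s$, where $\bar s\in\Hk$ is fixed with $\bar s(0)=1$, we may assume $s_j(0)=0$. Then $\Delta_\Omega(s_j)\to\Delta_\Omega(v^*)=0$. Each $s_j$ has norm at most $\Lambda_n$ for large $n$, so $\tau_n\to0$. If $v^*\in\Hk$, we may take $s_j=v^*$, which proves the last assertion.

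By construction, $\|v_n\|_{\Hk}\le\Lambda_n$, so $\sn{\nabla v_n}{\Omega}\le C\Lambda_n$. The data are Lipschitz on bounded sets. Comparing a point of $\Omega$ with a nearest center therefore gives
\[
\Delta_\Omega(v_n)\le\tau_n+C(1+\Lambda_n)^2\mu(\delta_n)\longrightarrow0 .
\]
Corollary~\ref{cor:ver}(1) yields convergence. The estimate follows from Theorem~\ref{thm:stable} and \eqref{eq:theta} with $q=1$ and $a=\eps=\Delta_\Omega(v_n)$.
\end{proof}

\noindent The norms of the $v_n$ may tend to infinity here. This is why Theorem~\ref{thm:stable} has to be free of bounds on the derivatives of the candidate.

\section{Model problems}\label{sec:models}
\subsection{A linear--quadratic problem on the cube}
We take the introductory example of \cite[Section~2]{EAH} in dimension $N$. Let $f(x)=x$, $g=R=I_N$, $h(x)=\|x\|^2$ and $\Omega=(-1,1)^N$. Then $v^*=(1+\sqrt2)\|x\|^2$ and $b^*(x)=-\sqrt2\,x$, so $\Omega_*=\Omega$.

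For a $C^2$ Mat\'ern kernel, Theorem~\ref{thm:main} gives convergence in the RKHS norm on the entire cube. The neighborhood constructed in \cite{EAH} lies in the unit ball, as does every sublevel set of $v^*$ that stays away from $\partial\Omega$. For $N=50$, this ball occupies less than $10^{-27}$ of the volume. The Gaussian RKHS contains no nonzero polynomial \cite{Minh}, so the convergence theorems of \cite{EAH} do not apply to that kernel, whereas Theorem~\ref{thm:relax} does.

The function $\min\{v^*(x),(\sqrt2-1)(N-\|x\|^2)\}$ is the minimum of two smooth solutions and hence a viscosity solution. It is nonnegative on $\Omega$, vanishes at the origin, and differs from $v^*$. So Corollary~\ref{cor:ver}(2) fails for Lipschitz viscosity solutions.

\subsection{A degenerate equilibrium}
Let $m\ge2$, $g=0$, $f(x)=-\frac12\|x\|^{m-2}x$ and $h(x)=\|x\|^m$. Then $v^*=\|x\|^2$ and $\res(v^*+w)=\langle f,\nabla w\rangle$. For $m=2$, take $w=\rho^2\log(1+\|x\|^2/\rho^2)$. For $m>2$, take $w=\rho^2\psi(x/\rho)$, where $\psi\ge0$ is smooth, vanishes near the origin and equals one outside $B_1$.

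In both cases $0\le w\le C\|x\|^2$ and $|\res(v^*+w)|\le C\rho^m$, uniformly in $\rho$. At a fixed $x\ne0$, the error has order $\rho^2\log(1/\rho)$ and $\rho^2$, respectively. Thus, for $q=2$, the dependence \eqref{eq:theta} on the residual in Theorem~\ref{thm:stable} cannot be improved.

\section{Conclusion and Outlook}\label{sec:concl}
For an OVF in the RKHS, collocation of the verification conditions converges on the whole basin of the optimal closed loop, without analyticity or quadratic bounds. Among radial kernels with positive nonincreasing spectral density in dimension at least two, convergence on the rest of the domain is guaranteed exactly under \eqref{eq:log}. With a tolerance and a linear upper bound, $C^1$-universal kernels also recover, on the basin, OVFs outside the RKHS that extend to $C^1$ functions.

Three questions remain open here. We do not claim that the powers of $\delta_n$ in Theorem~\ref{thm:rates}(1) are optimal, and our constants are not explicit. Our results apply to policy iteration whenever its outputs satisfy the hypotheses of Corollary~\ref{cor:ver}(1), but we do not prove that they do. Finally, OVFs with kinks in $\Omega$ require different verification conditions.

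\appendix
\section{Proofs of the statements of Section~\ref{sec:ver}}
\subsection{Robustness of the optimal closed loop}
\begin{lemma}\label{lem:robust}
The basin $\Omega_*$ is a domain containing the origin. Let $K\subset\Omega_*$ be compact with $0\in K$, and let $B\subset\Omega$ be a closed ball about the origin. There are $T,\gamma>0$ and a compact set $L\subset\Omega_*$ with the following property. Let $\tau\le T$, let $\bd$ be continuous, and let $\bx:[0,\tau]\to\Omega$ satisfy
\[
\dot\bx=b^*(\bx)+g(\bx)\bd,\qquad \bx(0)\in K,\qquad\int_0^\tau\|\bd\|_R^2\dd t\le\gamma .
\]
Then $\bx$ stays in $L$. If $\tau=T$ or $\bx(0)=0$, then $\bx(\tau)\in B$.
\end{lemma}
\begin{proof}
A zero of $v^*$ in $\Omega$ is a critical point and so, by the HJB equation, a zero of $h$. Thus $v^*$ is positive definite, and $\langle\nabla v^*,b^*\rangle\le-h$ by \eqref{eq:square}. Fix $0<c<\min_{\partial B}v^*$. No $v^*$-trajectory leaves the open set $W=\{x\in B:v^*(x)<c\}$, and $\cl(W)\subset\Omega_*$ by Lyapunov's argument. Trajectories can be concatenated, so those that start in $\Omega_*$ stay there.
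\step{Step 1 (undisturbed trajectories).}
Let $\bx_j$ be maximal $v^*$-trajectories with $\bx_j(0)\to x\in\Omega_*$. By Kamke's theorem \cite[Chapter~II, Theorem~3.2]{Har}, a subsequence converges, uniformly on compact intervals, to a maximal $v^*$-trajectory from $x$. The limit lies in $W$ at some time $t_0$. Along the subsequence we therefore have $\bx_j(t)\in W$ for all $t\ge t_0$ and all large $j$.

This shows that $\Omega_*$ is open. It is connected, since trajectories join its points to a ball about the origin. The same subsequence argument, applied to an exhaustion of $\Omega_*$ by compact sets, gives $T>0$ and a compact $L_0\subset\Omega_*$ such that all $v^*$-trajectories from $K$ stay in $L_0$ and lie in $W$ at time $T$. Let $L\subset\Omega_*$ be a compact neighborhood of $L_0$.
\step{Step 2 (small disturbances).}
If no $\gamma$ works, there are counterexamples $\bx_j$ with $\|\bd_j\|_{L^2}\to0$. Stop each one when it first meets $\partial L$, if it does. The stopped curves are equicontinuous, and $\int_0^tg(\bx_j)\bd_j\dd t'\to0$ uniformly. A subsequence therefore converges to a $v^*$-trajectory from $K$ on some interval $[0,\tau]$. This trajectory either ends on $\partial L$, or it ends outside $W$ with $\tau=T$ or with initial state $0$. All these cases were excluded above.
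\end{proof}

\subsection{Proof of Theorem~\ref{thm:prop}}\label{app:prop}
Since $\Omega_*$ is a domain, we may enlarge $K$ so that it is connected and contains the origin. Take $T,\gamma,L$ from Lemma~\ref{lem:robust} and set $\eta=\gamma/4$. The hypothesis $E<\eta$ is an open condition and the conclusion $\sn{v-v^*}{K}\le E$ is a closed condition in $C^1(L\cup B)$. By mollification, we may therefore assume that $\nabla v$ is locally Lipschitz. Put $w=v-v^*$.
\step{Step 1 (upper bound).}
A $v^*$-trajectory $\bx^*$ from $x\in K$ stays in $L$ on $[0,T]$ and has $\bx^*(T)\in B$. The first identity in \eqref{eq:error} gives
\[
w(x)\le w(\bx^*(T))+T\sn{\res(v)}{L}\le E .
\]
\step{Step 2 (a gap for the feedback error).}
The $v$-trajectory $\bx(\cdot\,;x)$ is unique and depends continuously on $x$. It solves the equation of Lemma~\ref{lem:robust} with $\bd=(u_v-u^*)(\bx)$. Put $I(\tau;x)=\int_0^\tau\|\bd\|_R^2\dd t$.

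Suppose that $x\in K$, $\tau\le T$ and $I(\tau;x)\le\gamma$, and that $\tau=T$ or $x=0$. Then the trajectory stays in $L$ and ends in $B$. The second identity in \eqref{eq:error} and Step~1 give
\begin{equation}\label{eq:gap}
I(\tau;x)=w(x)-w(\bx(\tau;x))+\int_0^\tau\res(v)(\bx)\dd t\le w(x)+E\le2E<\frac\gamma2 .
\end{equation}
\step{Step 3 (connectedness).}
Call $x\in K$ \emph{good} if its trajectory exists on $[0,T]$ and $I(T;x)\le\gamma$. As long as $t\le T$ and $I(t;x)\le\gamma$, the trajectory stays in the compact set $L$ and can be continued. Hence, if $x$ is not good, then $I(\tau;x)=\gamma$ for some $\tau\le T$. By \eqref{eq:gap}, this cannot happen for $x=0$, so the origin is good.

If $x$ is good, then $I(T;x)<\gamma/2$, and all nearby points of $K$ are good by continuous dependence. If $x$ is not good, then $I(\tau;x')>\gamma/2$ for all $x'\in K$ near $x$, and \eqref{eq:gap} shows that these points are not good. Since $K$ is connected, every point of $K$ is good.
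\step{Step 4 (conclusion).}
For $x\in K$, \eqref{eq:gap} now gives $0\le I(T;x)\le w(x)+E$. With Step~1, we obtain $|w(x)|\le E$. Finally, integrating \eqref{eq:square} for $v^*$ along the $v$-trajectory yields
\[
\int_0^T\bigl[h(\bx)+\|u_v(\bx)\|_R^2\bigr]\dd t+v^*(\bx(T))=v^*(x)+I(T;x)\le v^*(x)+2E .
\]
This completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:local}}\label{app:local}
On the shell $r/2\le\|x\|\le r$, the function $h$ has a positive lower bound. Hence there is $C_r>0$ with $\|f+gu\|\le C_r(h+\|u\|_R^2)$ on the shell for all $u\in\R^M$. Set $\eta_0=r/(12C_r)$.

Fix $\rho\in(0,r/2)$ with $\underline h(\rho)\ge2\eps$ and put $w=v-v^*$. On $B_\rho$ we have $|w|\le a+2\beta\rho^q$, so we may assume $\|x\|>\rho$. Let $z$ be either $v$ or $v^*$, and let $\bx$ be a maximal $z$-trajectory from $x$. Both choices of $z$ satisfy the hypotheses imposed on $v$.
\step{Step 1 (the trajectory reaches $B_\rho$).}
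While $\rho\le\|\bx\|\le r$, identity \eqref{eq:square} gives
\begin{equation}\label{eq:decay}
\frac{\mathrm d}{\mathrm dt}z(\bx)\le\eps-h-\|u_z\|_R^2\le-\tfrac12\bigl(h+\|u_z\|_R^2\bigr)\le-\tfrac12\underline h(\|\bx\|).
\end{equation}
Crossing the shell before reaching $B_\rho$ would thus lower $z$ by at least $r/(4C_r)=3\eta_0$. This is impossible, since $z(x)\le\eta_0$ and $z\ge-\eta_0$ on $B_r$. By \eqref{eq:decay}, the trajectory therefore first reaches $B_\rho$ at a finite time $\tau$, and it stays in $B_r$ until then.
\step{Step 2 (the travel time).}
On $[0,\tau]$, we use the strictly decreasing function $z(\bx)$ as integration variable. In the range $|z|\le a+\beta\rho^q$, it decreases at a rate of at least $\underline h(\rho)/2\ge\eps$. If $|z|=a+\beta t^q$ with $t>\rho$, then $t\le\|\bx\|\le r$, and the rate is at least $\underline h(t)/2$. Counting both signs of $z$, we obtain
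\[
\eps\tau\le2(a+\beta\rho^q)+4q\beta\eps\int_\rho^r\frac{t^{q-1}}{\underline h(t)}\dd t .
\]
\step{Step 3 (conclusion).}
By \eqref{eq:error}, the choice $z=v^*$ gives $w(x)\le w(\bx(\tau))+\eps\tau$, and the choice $z=v$ gives $w(x)\ge w(\bx(\tau))-\eps\tau$. In both cases $|w(\bx(\tau))|\le a+2\beta\rho^q$. Inserting Step~2 and taking the infimum over $\rho$ proves the lemma.\qed

\section{Proof of Lemma~\ref{lem:radial}}\label{app:radial}
Scaling the kernel changes neither the set $\Hk$ nor \eqref{eq:log}, so we may assume $\varrho(0)=1$.
\step{Part (1).}
We use Beurling's theorem \cite[Chapter~VII]{Koo}: if a finite complex measure $\nu$ on $\R$ satisfies $\int_1^\infty t^{-2}\log|\nu|([t,\infty))\dd t=-\infty$ and its Fourier transform vanishes on an interval, then $\nu=0$.

Extend the given function to $u=\int e^{i\langle\xi,\cdot\rangle}F(\xi)\dd\xi\in\mathcal H_k(\R^N)$. Monotonicity and the moment condition give $\varrho(t)\le Ct^{-N-2}$. Hence $\varrho(\|\xi\|)^{1-\theta}$ is integrable for $\theta=1/(N+2)$. By the Cauchy--Schwarz inequality,
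\[
\int_{\|\xi\|\ge t}|F|\dd\xi\le C\Bigl(\int_{\|\xi\|\ge t}\varrho(\|\xi\|)\dd\xi\Bigr)^{1/2}\le C\varrho(t)^{\theta/2}.
\]
For a unit vector $\omega$, let $\nu$ be the image of $F\dd\xi$ under $\xi\mapsto\langle\xi,\omega\rangle$. By \eqref{eq:log}, it satisfies Beurling's condition. Its Fourier transform is $t\mapsto u(t\omega)$, which vanishes near $t=0$. So $u$ vanishes on every line through the origin.
\step{Part (2).}
We follow Ingham's construction \cite{Ing}. The function $\Psi(t)=\sqrt t-\log\varrho(\sqrt N\,t)$ is nonnegative and nondecreasing, and $\int_1^\infty t^{-2}\Psi(t)\dd t<\infty$. Put $t_j=\inf\{t\ge1:\Psi(t)\ge j\}$. Then
\[
\sum_{j\ge1}\frac1{t_j}=\sum_{j\ge1}\int_{t_j}^\infty\frac{\mathrm dt}{t^2}\le\int_1^\infty\frac{\Psi(t)}{t^2}\dd t<\infty .
\]
Let $\varphi$ be the infinite convolution of the uniform probability densities on $[-e/t_j,e/t_j]$, $j\ge j_0$, translated by $5/8$. For large $j_0$, its support lies in $(\frac12,\frac34)$.

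Each factor of $\widehat\varphi(\tau)$ has modulus at most $\min\{1,t_j/(e|\tau|)\}$. For $|\tau|\ge1$, at least $\Psi(|\tau|)-j_0$ of the indices $j\ge j_0$ satisfy $t_j\le|\tau|$. Hence $|\widehat\varphi(\tau)|\le Ce^{-\Psi(|\tau|)}$, and $\varphi$ is smooth.

Let $\nu_1,\dots,\nu_N$ be finite signed measures on $\R$ and put $u(x)=\prod_j(\varphi*\nu_j)(x_j)$. Since $\|\xi\|\le\sqrt N\max_j|\xi_j|$ and $\varrho\le1$,
\[
|\widehat u(\xi)|\le C\varrho(\|\xi\|)\exp\Bigl(-\sum_j|\xi_j|^{1/2}\Bigr),
\]
so $u\in\mathcal H_k(\R^N)$. Convolution with $\varphi$ preserves the leading term of a polynomial, and so it maps the polynomials onto themselves. If $\nu_j$ has a polynomial density on a long interval and vanishes elsewhere, the factor $\varphi*\nu_j$ can thus be any polynomial on a given bounded interval. This yields all monomials on $\Omega$. Taking $\nu_2$ to be the unit mass at zero, with all other factors equal to one, yields $\varphi(x_2)$.\qed

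\end{document}
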